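# Simple Stochastic Games and the Worst Case of Random Principal Pivoting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gärtner and Rüst reduced simple stochastic games with binary choices to P-matrix linear complementarity problems. We study random principal pivoting on these problems, for games with $n$ player vertices that stop with probability at least $\varepsilon$ after every player move. For large $n$ and all $\varepsilon$ below an absolute constant, the worst-case expected number of Random-Edge pivots is $\min(n,1/\varepsilon)^{\Theta(n)}$. In particular, it is exponential at a fixed discount factor. Pivoting on a random subset of the infeasible variables has worst case $2^{\Theta(n)}$ for every fixed, sufficiently small $\varepsilon$, and $2^{\Theta(n^2)}$ for $\varepsilon\le n^{-8}$.

## 1 Introduction

A simple stochastic game (SSG) is played by two players who, together with chance, move a token through a directed graph [1, 2]. Gärtner and Rüst showed that its optimality equations form a generalized linear complementarity problem with a P-matrix [3]. If each of the $n$ player vertices has two outgoing edges, this is an ordinary linear complementarity problem (LCP) of order $n$. To guarantee a P-matrix, they let the game stop with some probability $\varepsilon$ on every edge. This amounts to a discount factor of $1-\varepsilon$.

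Under their reduction, a principal pivot is a local improvement by either player. We consider the two simplest randomized rules. *Random-Edge* switches one improvable vertex, chosen uniformly at random. *Random-Jump* switches a uniformly random nonempty set of improvable vertices. We ask how much these rules profit from the origin of the matrix, and from the size of $\varepsilon$.

**Previous work.** Switching for both players can cycle [4]. However, every basis of a nondegenerate P-matrix LCP is at most $n$ pivots away from the solution [5]. Random-Edge therefore needs $n^{O(n)}$ expected pivots [6], and the same argument gives $2^{O(n^2)}$ for Random-Jump. Morris constructed P-matrix LCP of odd order on which Random-Edge needs at least $((n-1)/2)!$ expected pivots [7].

For games, Friedmann, Hansen and Zwick proved a subexponential lower bound on Random-Edge, already with one player [8]. On acyclic cube orientations, which cover the one-player case, both rules take $O(c^n)$ steps with $c<2$ [9]. Fearnley, Jurdziński and Savani gave exponential examples for specific deterministic versions of the Lemke and Cottle–Dantzig algorithms [10].

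A fixed discount factor makes games easy for other methods. Strategy iteration becomes strongly polynomial [11, 12], and interior point methods solve the LCP in time polynomial in the input length and $1/\varepsilon$ [13]. We know of no earlier superpolynomial lower bound for either of our two rules in this regime. Our results concern pivoting only. For recent progress on the complexity of the games themselves, see for example [14].

**Our contribution.** Let $n$ be large and $\varepsilon$ below an absolute constant. We show that the worst-case expected number of Random-Edge pivots is
$$\min(n,1/\varepsilon)^{\Theta(n)} .$$
For Random-Jump, we prove a lower bound of $2^{\Omega(n\min(n,\varepsilon^{-1/8}))}$. Up to a constant factor in the exponent, this is tight for fixed $\varepsilon$ and for $\varepsilon\le n^{-8}$. For fixed $\varepsilon$, our hard games have bounded outdegrees, and a constant number of value iteration steps finds their optimal strategies.

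The lower bound comes from a network of small games. Each one is very unlikely to get solved quickly, and until it is solved, it keeps undoing the work done in its neighbors. The basic component is a two-vertex cycle in the spirit of Condon's counterexamples [4]. The network is analyzed by a block argument of the kind used for contact processes [15].

For the upper bound, we run a variant of Lemke's homotopy [16] with random thresholds. A volume computation then shows that there are many short pivot sequences. We borrow from [11, 12] the idea of measuring a strategy by its worst edge.

**Matrix classes and pivot rules.** Gärtner and Rüst asked which P-matrices arise from games, and whether they are easier than general P-matrices. Klaus has identified the class corresponding to discounted turn-based games [17]. For our two rules, the answer to the second question is negative: up to constants in the exponents, games with $\varepsilon=n^{-8}$ already attain the worst case over all P-matrices.

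We have not optimized any constants, and the admissible $\varepsilon$ in our lower bound is very small. We leave open the largest $\varepsilon$ that allows exponential behavior, as well as the exact dependence of Random-Jump on $\varepsilon$.

## 2 Simple Stochastic Games and Principal Pivots

An SSG has two sinks $\mathbf 0$ and $\mathbf 1$, max vertices, min vertices and average vertices. Max and min vertices are called *player vertices*. There are $n$ of them, and throughout the paper each has exactly two outgoing edges. As in [3], an average vertex may have any probability distribution on its outgoing edges.

All our games are *stopping*: a sink is reached almost surely, however the players move. A stopping game is *$\varepsilon$-stopping* if, after every player move, the token reaches a sink before the next player vertex with probability at least $\varepsilon$.

A *pair* $\sigma$ selects one outgoing edge at each player vertex. Let $v^\sigma(i)$ be the resulting probability of reaching $\mathbf 1$ from $i$. Put $s_i=1$ for max vertices and $s_i=-1$ for min vertices. If $\sigma$ selects $(i,j)$ and the other edge is $(i,j')$, the *gain* of $i$ is
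$$\gamma_i(\sigma)=s_i\bigl(v^\sigma(j')-v^\sigma(j)\bigr).$$
The vertex is *switchable* if its gain is positive. A pair without switchable vertices is *optimal*. Every stopping game has an optimal pair, and all optimal pairs have the same values [1, 2].

In the LCP of [3], the two edges of a player vertex carry complementary slack variables. Pairs correspond to complementary bases, and the basic variable of $i$ equals $-\gamma_i(\sigma)$. Switching a set of switchable vertices is therefore a principal pivot on a set of infeasible variables. Both rules stop at an optimal pair.

The following bounds use the standard argument of [5, 6].

**Lemma 1.** *From any pair, Random-Edge takes at most $n^{n+1}$ expected pivots, and Random-Jump at most $n2^{n^2}$.*

*Proof.* Fix an optimal pair $\sigma^*$. Suppose no vertex at which $\sigma$ and $\sigma^*$ differ is switchable in $\sigma$. Then both pairs are optimal in the subgame formed by their edges. They have the same values, so $\sigma$ is optimal in the whole game.

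Hence some sequence of at most $n$ single switches always leads to an optimal pair. The two rules follow it with probability at least $n^{-n}$ and $2^{-n^2}$, respectively. □

To treat both rules together, we define the *$p$-process* for $0<p\le 1/2$. In each *round*, every player vertex is *activated* independently with probability $p$, and all activated switchable vertices are switched. Rounds in which something changes are pivots.

For $p=1/2$, the pivots are those of Random-Jump. As $p\to0$, their transition probabilities converge to those of Random-Edge. The limiting finite Markov chain is absorbing by Lemma 1, so the expected number of pivots converges as well.

## 3 The Lower Bound

In this section, $m\ge1$ is an arbitrary integer and $r$ is an integer exceeding a sufficiently large absolute constant. We set
$$L=30r,\qquad N=L+1,\qquad \zeta=\frac1{200r},\qquad \kappa=4\zeta^2,\qquad \eta=\frac{\kappa}{16N},$$
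and $c_j=\kappa-j\eta$ for $1\le j\le N$.

### 3.1 The game

The game consists of $m$ *blocks*. We need a code and an expander, both supplied by standard random constructions.

**Lemma 2.**

*(i) There are words $\chi_1,\dots,\chi_N\in\{+1,-1\}^r$ such that, for all $i\ne j$, at least $r/8$ positions $g$ satisfy $\chi_i(g)=+1$ and $\chi_j(g)=-1$.*

*(ii) There is a relation "listens to" on the blocks with the following properties. Every block listens to itself and to at most 20 others, and at most 20 others listen to it. For every set $X$ of at least $m/4$ blocks, more than $3m/4$ blocks listen to some block of $X$.*

*Proof.* By Hoeffding's inequality, random words violate (i) with probability at most $N^2e^{-r/32}<1$.

For (ii), let each block listen to itself and to its images under 20 independent random permutations. Given sets $X,Y$ of size at least $m/4$, the probability that no block of $Y$ listens to a block of $X$ is at most $(3/4)^{5m}$. There are at most $4^m$ choices of $X$ and $Y$, and $4(3/4)^5<1$. □

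The *lottery* $c$ is an average vertex that moves to $\mathbf 1$ with probability $c$, and to $\mathbf 0$ otherwise. Each block has $32r$ player vertices and consists of three parts.

* The *counter* has min vertices $x_1,\dots,x_L$. The *on*-edge of $x_j$ leads to $x_{j-1}$, and its *off*-edge leads to the lottery $c_j$. An additional vertex $x_N$ is the lottery $c_N$. We regard it as permanently off.

* There are $r$ *cells*. Cell $g$ has a max vertex $a_g$ and a min vertex $b_g$.
  - The *in*-edge of either vertex leads to an average vertex that moves to $\mathbf 1$ with probability $\eta$, and to the other vertex of the cell otherwise.
  - The *out*-edge of $a_g$ leads to an average vertex that picks $j\in\{1,\dots,N\}$ uniformly. It moves to $x_j$ if $\chi_j(g)=+1$, and to $x_{j-1}$ otherwise.
  - The *out*-edge of $b_g$ is defined in the same way, with $-\chi_j(g)$ in place of $\chi_j(g)$.

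* The *hub* $x_0$ is an average vertex. With probability $\zeta$, it moves to a uniformly random $b$-vertex of the blocks that this block listens to. Otherwise it moves to $\mathbf 0$.

Call this game $G(r,m)$. Within $N$ player moves, the token always meets an average vertex that sends it to a sink with probability at least $\eta$. The game is therefore stopping, and the expected number of player moves is at most $N/\eta$.

### 3.2 The switchable vertices

Fix a pair. Every cell is in one of the four states $\mathsf R,\mathsf O,\mathsf M,\mathsf A$ of the following table. The two columns of switchable vertices are explained by Lemma 3, and the weights are used in Section 3.3.

| state | $a_g$ | $b_g$ | switchable under sign $+1$ | switchable under sign $-1$ | weight |
|---|---|---|---|---|---|
| $\mathsf R$ | in | out | $a_g$ | none | 12 |
| $\mathsf O$ | out | out | none | $a_g,b_g$ | 11 |
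| $\mathsf M$ | out | in | $a_g,b_g$ | $a_g$ | 9 |
| $\mathsf A$ | in | in | $b_g$ | $b_g$ | 1 |

A cell in state $\mathsf A$ is an *alarm*. A block is *alarmed* if it listens to a block containing an alarm, and *quiet* otherwise. Its *frontier* is the least $f\in\{1,\dots,N\}$ for which $x_f$ is off. The block is *full* if $f=N$, and *empty* if its whole counter is off.

**Lemma 3.** *Consider a block with frontier $f$.*

*(i) If it is quiet, the switchable counter vertices are $x_f$ (if $f\le L$) and the vertices $x_j$ with $j>f$ that are on. Cell $g$ follows the table with sign $\chi_f(g)$.*

*(ii) If it is alarmed, the switchable counter vertices are those that are on. Cell $g$ follows the table with sign $-\chi_f(g)$.*

*All gains have absolute value at least $\eta/2$.*

*Proof.* Let $y_j$ be the value of $x_j$. In every block, $y_j\le\zeta$ for all $j$. A $b$-vertex thus has value $1$ if its cell is an alarm, and value at most $\zeta+\eta\le2\zeta$ otherwise. Consequently,
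$$y_0\le 2\zeta^2=\kappa/2\ \text{ in a quiet block},\qquad y_0\ge\frac{\zeta}{21r}>2\kappa\ \text{ in an alarmed block}.$$

Vertex $x_j$ compares $y_{j-1}$ with $c_j\in[15\kappa/16,\kappa)$. We have $y_{j-1}=y_0$ for $j\le f$, and $y_{j-1}\ge c_j+\eta$ for $j>f$. This proves the claims about the counter.

Let $u$ and $u'$ be the values at the ends of the out-edges of $a_g$ and $b_g$. Then
$$N(u-u')=\sum_{j=1}^N\chi_j(g)(y_j-y_{j-1}).$$
The terms with $j<f$ vanish, and the term with $j=f$ is $\chi_f(g)(c_f-y_0)$. The absolute values of the remaining terms sum to $c_f-c_N<\kappa/16$. Since $|c_f-y_0|\ge7\kappa/16$, the difference $u-u'$ has the sign stated in the lemma, and $|u-u'|\ge6\eta$.

Write $\varphi(t)=t+\eta(1-t)$. The gains of $a_g$ and $b_g$ are
$$
\begin{array}{lll}
\mathsf R:& u-\varphi(u'),& u'-\varphi(\varphi(u')),\\
\mathsf O:& \varphi(u')-u,& u'-\varphi(u),\\
\mathsf M:& \varphi(\varphi(u))-u,& \varphi(u)-u',\\
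\mathsf A:& u-1,& 1-u'.
\end{array}
$$
As $u,u'\le\zeta$, these expressions give the table and the bound $\eta/2$. □

An optimal pair has no alarm, so all its blocks are quiet and hence full.

We now make the game $\varepsilon$-stopping, for any $\varepsilon\le r^{-8}$. Subdivide every edge leaving a player vertex by an average vertex that moves to $\mathbf 0$ with probability $\varepsilon$. The value at the end of such an edge decreases by at most $\varepsilon(1+N/\eta)$. This is less than $\eta/4$, because $\eta=\Theta(r^{-3})$. No gain changes its sign, so the LCP is nondegenerate and the $p$-process is unchanged. It suffices to analyze $G(r,m)$.

### 3.3 A single block

Each advance of the frontier presents a new codeword to the cells. The cells that react tend to raise alarms, and alarms drive the counter back. We capture this effect in a potential function.

Fix $p$ and a number $\rho$ with
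$$\rho\ge r/240,\qquad \rho^{16/r}\le\theta:=1.01,\qquad 1+p(\rho-1)\le e^{pr/240}. \tag{1}$$
We may take $\rho=r/240$ for every $p$, and $\rho=1.01^{r/16}$ for $p=1/2$.

**Definition 1.** *Cell $g$ is* settled for $j$ *if it is in state $\mathsf O$ and $\chi_j(g)=+1$, or in state $\mathsf R$ and $\chi_j(g)=-1$. Let $d_j$ be the number of cells of the block that are not settled for $j$. Let $\psi(d)$ be $1$ for $d\le r/16$, zero for $d\ge r/8$, and linear in between. If $k$ counter vertices are on and cell $g$ has weight $w_g$, the* potential *of the block is*
$$V=\rho^{E}\prod_{g=1}^r w_g,\qquad E=k+\sum_{j\le L:\ x_j\text{ off}}\psi(d_j).$$

By Lemma 2 (i), $d_i+d_j\ge r/4$ for $i\neq j$. At most one $\psi(d_j)$ is therefore positive, and the sum in $E$ is also a maximum. It follows that changing one cell changes $E$ by at most $16/r$. Since $\rho\ge12$, we also have
$$\rho^k\le V\le\rho^{k+r+1}. \tag{2}$$

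**Lemma 4.** *Let $B=32r\rho^{25r+2}$. For any pair and any block that is not full, the potential $V'$ after one round satisfies $\mathbb E V'\le V+pB$.*

*Proof.* At most one counter vertex is switched on in a round. If $k\le24r$, then $V'\le\rho^{25r+2}$ by (2). The block changes with probability at most $32rp$, so the claim follows in this case.

For $k>24r$ we show that $\mathbb E V'\le V$. Perform the counter switches first and the cell switches afterwards. This bounds $V'/V$ by a product of the following independent factors.

* A vertex $x_j$ contributes $\rho^{1-\psi(d_j)}$ if it is switched on, and $\rho^{\psi(d_j)-1}\le1$ if it is switched off.
* A cell that changes its state contributes $\theta w_g'/w_g$.
* Unchanged counter vertices and cells contribute $1$.

Suppose the block is alarmed. No counter vertex is switched on, and at least $k-1$ of them have expected factor $1-p+p/\rho\le1-p/2$. A cell in state $\mathsf A$ has expected factor $1+p(12\theta-1)\le1+12p$. Any other cell has expected factor at most $1+2p(12\theta/9-1)\le1+12p$. Hence
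$$\mathbb E V'/V\le\exp\bigl(-p(k-1)/2+12pr\bigr)\le1 .$$

Suppose the block is quiet, with frontier $f\le L$. It contains no alarm, and cells settled for $f$ do not move. By the table, the other $d_f$ cells have the following expected factors, according to their state and sign:
$$
\begin{array}{ll}
\mathsf R,+1:& 1+p\,(11\theta/12-1),\\
\mathsf O,-1:& 1+p(1-p)(21\theta/11-2)+p^2(\theta/11-1),\\
\mathsf M,+1:& 1+p(1-p)(12\theta/9-2)+p^2(12\theta/9-1),\\
\mathsf M,-1:& 1+p\,(\theta/9-1).
\end{array}
$$
For $p\le1/2$, each is at most $1-p/15$.

Only $x_f$ can be switched on. If $d_f\le r/16$, its factor is $1$ and we are done. Otherwise (1) gives
$$\mathbb E V'/V\le\bigl(1+p(\rho-1)\bigr)(1-p/15)^{r/16}\le1 .\qquad\square$$

### 3.4 Many blocks

A *stage* consists of $\lceil1/p\rceil$ rounds. Let $\Gamma(t)$ be the set of the at most 41 blocks that listen to block $t$ or that $t$ listens to. Seven consecutive stages form a *reset pattern* for $t$ if the vertices of $\Gamma(t)$ activated in them are exactly the following.

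| stages | vertices activated at least once in the stage |
|---|---|
| 1 | the $b$-vertices of all blocks that $t$ listens to |
| 2 and 5 | the $b$-vertices of $t$ |
| 3 and 6 | the $a$-vertices of $t$ |
| 4 and 7 | the counter vertices of all blocks that listen to $t$ |

This event depends only on the activations, and not on the current pair.

**Lemma 5.** *If $t$ is not full at the start of a reset pattern for $t$, then every block that listens to $t$ is empty at some moment of the pattern.*

*Proof.* We use Lemma 3 throughout. Switching only $b$-vertices never creates an alarm, and switching only $a$-vertices never removes one.

After stage 1, block $t$ is quiet. For the rest of the pattern, only its own cells can make it alarmed. Let $f\le L$ be its frontier. After stage 2, every cell with $\chi_f(g)=+1$ is in state $\mathsf R$ or $\mathsf O$.

If an alarm arises in $t$ during stage 3, it persists through stage 4, which then empties all blocks that listen to $t$.

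Otherwise, stage 3 puts every cell with $\chi_f(g)=+1$ into state $\mathsf O$, and stage 4 moves the frontier to some $f'>f$. By Lemma 2 (i), some cell has $\chi_f(g)=+1$ and $\chi_{f'}(g)=-1$. Stage 5 puts this cell into state $\mathsf M$, and stage 6 puts it into state $\mathsf A$. Stage 7 then empties all blocks that listen to $t$. □

**Lemma 6.** *Assume (1), and start the $p$-process on $G(r,m)$ with all blocks empty. The expected number of pivots is at least $\rho^{rm/2}$.*

*Proof.* Let $K=\lceil\rho^r\rceil$. An *epoch* consists of $7K$ stages, that is, of $T=7K\lceil1/p\rceil$ rounds. Note that $8\le pT\le28\rho^r$. An epoch is *good* if at least $3m/4$ blocks are each empty at some moment of it, its start included. The first epoch is good. We fix two consecutive epochs and bound the probabilities of two exceptional events.

*Many blocks recover.* A block *recovers* if, within the two epochs, it is empty and later full. Let $Z_t=1$ until block $t$ is first empty in these epochs. From then on, let $Z_t=1+V_t/(pBT)$, where $V_t$ is the potential of the block, and freeze $Z_t$ as soon as the block is full.

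Initially $Z_t\le2$. In each round, the conditional expected increase of $Z_t$ is at most $1/T\le Z_t/T$. Once the block has been empty, this is Lemma 4. Before that, it holds because the block changes with probability at most $32rp$, and an empty block has potential at most $\rho^{r+1}$.

Given the past, different blocks move independently. For every set $Y$ of blocks, the final values therefore satisfy
$$\mathbb E\prod_{t\in Y}Z_t\le\bigl(2(1+1/T)^{2T}\bigr)^{|Y|}\le(2e^2)^{|Y|}.$$
By (2), a block that recovers ends with $Z_t\ge\rho^{30r}/(pBT)\ge2e^2\rho^{3r}$. Markov's inequality and a union bound over $Y$ show that at least $m/4$ blocks recover with probability at most $2^m\rho^{-3rm/4}$.

*Many blocks miss their pattern.* In a given stage, a given vertex is activated with probability at least $1/8$, and it stays inactive with probability at least $1/8$. Seven given stages thus form a reset pattern for $t$ with probability $2^{-O(r)}$. The probability that the second epoch contains no such pattern is at most $\exp(-K2^{-O(r)})\le\exp(-\rho^{r/2})$.

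These events are independent for blocks with disjoint sets $\Gamma(t)$. Any set of at least $m/4$ blocks contains at least $m/(4\cdot41^2)$ such blocks. Hence at least $m/4$ blocks miss their pattern with probability at most
$$2^m\exp\bigl(-\rho^{r/2}m/(4\cdot41^2)\bigr)\le2^m\rho^{-3rm/4}.$$

Suppose that the first of the two epochs is good and that neither exceptional event occurs. Then more than $m/4$ blocks are never full during the second epoch and have a reset pattern in it. By Lemmas 5 and 2 (ii), the second epoch is good.

The probability that a given epoch is good and the next one is not is thus at most $2^{m+1}\rho^{-3rm/4}\le q:=\rho^{-rm/2}$. With probability at least $1/2$, the first $\lfloor1/(2q)\rfloor+1$ epochs are all good. A pair with an empty block is not optimal, so the process then runs for at least $T\lfloor1/(2q)\rfloor$ rounds.

Each round before termination is a pivot with conditional probability at least $p$. The expected number of pivots is therefore at least $(pT/2)\lfloor1/(2q)\rfloor\ge1/q$. □

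## 4 The Upper Bound

Consider any $\varepsilon$-stopping game with $H:=1/\varepsilon\ge2$, and fix an optimal pair $\sigma^*$. A player vertex is *right* in $\sigma$ if $\sigma$ agrees with $\sigma^*$ there, and *wrong* otherwise. Let $\Delta_i=-\gamma_i(\sigma^*)\ge0$. Let $\delta(\sigma)$ be the largest $\Delta_i$ of a wrong vertex, or $0$ if there is none.

Let the row vectors $P_i^*$ and $P_i^\circ$ give the probabilities for the next player vertex after the right and the wrong edge of $i$. Their sums are at most $1-\varepsilon$. On the player vertices, the error $e=e^\sigma=v^\sigma-v^{\sigma^*}$ satisfies
$$e_i=\begin{cases}P_i^*e,& i\text{ right},\\ -s_i\Delta_i+P_i^\circ e,& i\text{ wrong}.\end{cases} \tag{3}$$
Hence $\|e\|_\infty\le H\delta(\sigma)$, and $\sigma$ is optimal if $\delta(\sigma)=0$. The gain of a wrong vertex is
$$\gamma_i(\sigma)=s_i(P_i^*e-e_i)=\Delta_i+s_i(P_i^*-P_i^\circ)e. \tag{4}$$
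The gain of a right vertex is the negative of the last expression.

We divide the run into *phases*. Within a phase starting at $\sigma_0$, we rescale all errors, gains and numbers $\Delta_i$ so that $\delta(\sigma_0)=1$. The phase *succeeds* if it ends with $\delta\le1/H$.

Put $\Lambda=4H^2$. A vertex is *small* if $\Delta_i\le1/\Lambda$, *large* if $\Delta_i>2H$, and *medium* otherwise. Let $\mu$ be the number of medium vertices. As long as $\delta\le1$, the large vertices are right and not switchable. We will bound the success probability in terms of $\mu$ rather than $n$.

### 4.1 Counting pivot sequences

Let $W$ be the set of medium vertices that are wrong in $\sigma_0$. A *plan* is a sequence of distinct vertices of $W$ with two properties. When they are switched in this order, each has gain greater than $1/\Lambda$ at its turn. Moreover, the final pair has $\delta\le1/H$.

**Lemma 7.** *Writing $|\pi|$ for the length of $\pi$, we have*
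$$\sum_{\pi\text{ a plan}}\frac{(2H\Lambda)^{|\pi|}}{|\pi|!}\ge1 .$$

*Proof.* We associate a plan with almost every $\xi\in(0,1]^W$. Increase a parameter $\lambda$ from $0$ to $\Lambda$. Maintain a pair $\sigma$, initially $\sigma_0$, and *tolls* $\tau_i$, initially zero. Let $z$ be the unique solution of
$$z_i=\begin{cases}\tau_i+P_i^*z,& i\text{ right},\\ -\lambda s_i\Delta_i+P_i^\circ z,& i\text{ wrong}.\end{cases} \tag{5}$$
For wrong $i\in W$, put $\alpha_i=s_i(P_i^*z-z_i)$. By (3) and (4),
$$\alpha_i=\lambda\gamma_i(\sigma)+\beta_i, \tag{6}$$
where $\beta_i$ is a linear function of the tolls whose coefficients depend only on $\sigma$.

Initially $\alpha_i=0<\xi_i$. As soon as some $\alpha_i$ reaches the threshold $\xi_i+\lambda/\Lambda$, we switch $i$ and set $\tau_i=-s_i\alpha_i$. This leaves $z$ unchanged. The toll stays fixed afterwards, and $i$ is never switched again.

We discard $\xi$ if two vertices ever reach their thresholds simultaneously. Until this happens, each threshold is reached strictly from below, so the vertex in question has gain greater than $1/\Lambda$. For a given switching order, the switching times are determined by the coordinates $\xi_i$ of the switched vertices. A first tie would determine one further coordinate. The discarded set therefore has measure zero.

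Consider the situation at $\lambda=\Lambda$. All tolls satisfy $|\tau_i|\le2$. A wrong vertex outside $W$ is small, so $\Lambda\Delta_i\le1$. A wrong vertex in $W$ has $\alpha_i\le2$, and hence
$$s_iP_i^*z-2\le s_iz_i\le s_iP_i^\circ z .$$
In all cases $|z_i|\le2+(1-\varepsilon)\|z\|_\infty$, which gives $\|z\|_\infty\le2H$. By (5), every wrong vertex has $\Lambda\Delta_i\le4H$. Thus $\delta\le1/H$, and the switched vertices form a plan.

Now fix a plan $\pi=(i_1,\dots,i_k)$, with gains $\gamma^{(1)},\dots,\gamma^{(k)}$. By (4), these lie in $(1/\Lambda,2H]$. If $\xi$ produces $\pi$ at times $0<\lambda_1<\dots<\lambda_k\le\Lambda$, then
$$\xi_{i_\ell}=(\gamma^{(\ell)}-1/\Lambda)\lambda_\ell+\beta_{i_\ell}.$$
By (6) and induction, $\beta_{i_\ell}$ is a linear function of $\lambda_1,\dots,\lambda_{\ell-1}$ that depends only on $\pi$. So $(\xi_{i_1},\dots,\xi_{i_k})$ lies in the image of a simplex of volume $\Lambda^k/k!$ under a triangular linear map of determinant at most $(2H)^k$.

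The vectors $\xi$ producing $\pi$ therefore have measure at most $(2H\Lambda)^k/k!$. Over all plans, these measures sum to $1$. □

### 4.2 One phase

For Random-Edge, give each player vertex an independent Poisson clock of rate one. When the clock rings, the vertex is switched if it is switchable. The resulting sequence of pivots has the law of Random-Edge.

We use Harris's inequality [18]: if a random set contains its elements independently, then the probability of an intersection of decreasing events is at least the product of their probabilities.

**Lemma 8.** *A Random-Edge phase of duration $t_0=1/(8H^2\Lambda)$ succeeds with probability at least $H^{-18\mu}$.*

*Proof.* Fix a plan $\pi=(i_1,\dots,i_k)$. With probability $e^{-\mu t_0}t_0^k/k!$, the sequence of rings of the medium vertices is exactly $\pi$. These events are disjoint for different plans. They are independent of the set $F$ of small vertices that ring during the phase.

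Let $\sigma_\ell$ be the pair of the plan just before $i_\ell$ is switched. For each of the two edges of $i_\ell$, consider the probability that a token sent along it, and then moved according to $\sigma_\ell$, visits $F$. Let $h_\ell(F)$ be the sum of these two probabilities. It is increasing in $F$.

Such a token visits at most $H$ player vertices in expectation, and each vertex lies in $F$ with probability at most $t_0$. Thus $\mathbb E h_\ell(F)\le2Ht_0$. By the inequalities of Markov and Harris, with probability at least $2^{-k}$ we have $h_\ell(F)\le4Ht_0$ for all $\ell$.

Suppose this holds and the medium vertices ring as in $\pi$. We show by induction that the plan is carried out. When $i_\ell$ rings, the actual pair $\sigma$ differs from $\sigma_\ell$ only on $F$. Both pairs have $\delta\le1$, so $\|e^\sigma-e^{\sigma_\ell}\|_\infty\le2H$. They move the token in the same way until it visits $F$. Therefore
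$$|\gamma_{i_\ell}(\sigma)-\gamma_{i_\ell}(\sigma_\ell)|\le2H\,h_\ell(F)\le1/\Lambda,$$
and $i_\ell$ is switched. The final pair differs from that of the plan only at small vertices, so the phase succeeds.

Every plan has length at most $\mu$. By Lemma 7, the success probability is at least
$$e^{-\mu}\sum_\pi\frac{(t_0/2)^{|\pi|}}{|\pi|!}\ge\Bigl(\frac{t_0}{4eH\Lambda}\Bigr)^{\mu}=(512eH^7)^{-\mu}\ge H^{-18\mu}.\qquad\square$$

Random-Jump activates the small vertices too often for this argument. We use a cruder one that allows them to move arbitrarily.

**Lemma 9.** *Let $D=\lceil H\ln(8H^2)\rceil$ and $J=\lceil8H^22^D\rceil$. A phase of $J$ rounds of the $\frac12$-process succeeds with probability at least $2^{-J\mu}$.*

*Proof.* With probability $2^{-J\mu}$, the medium vertices activated in each round are exactly those that are currently wrong. Assume this happens. Then $\delta\le1$ throughout, and the sets of medium vertices switched in different rounds are disjoint.

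Consider one round, with error $e$ at its start, and let $Q$ be the set of medium vertices switched in it. If a wrong vertex $j$ is not switchable, (3) and (4) place $e_j$ between $P_j^*e$ and $P_j^\circ e$. Hence every player vertex $j$ satisfies
$$|e_j|\le\frac1\Lambda+H\,1_Q(j)+\max\bigl(P_j^*|e|,\,P_j^\circ|e|\bigr).$$
Let $P$ be the matrix with rows $P_j^*+P_j^\circ$. Iterating the inequality $D$ times gives
$$|e_j|\le\frac H\Lambda+(1-\varepsilon)^DH+H\sum_{\ell=0}^{D-1}(P^\ell1_Q)_j\le\frac3{8H}+H\sum_{\ell=0}^{D-1}(P^\ell1_Q)_j .$$

Suppose a vertex $i$ with $\Delta_i>1/H$ is wrong at the end. It is medium, so it was wrong and not switchable in every round. By (4), $\Delta_i\le(P|e|)_i$ in every round. The row sums of $P$ are at most $2$, and it follows that
$$\sum_{\ell=1}^{D}(P^\ell1_Q)_i>\frac1{4H^2}.$$
Summing over the $J$ disjoint sets $Q$ yields $2^{D+1}>J/(4H^2)$, contrary to the choice of $J$. □

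### 4.3 The worst case

Let $\mathrm{RE}(n,\varepsilon)$ and $\mathrm{RJ}(n,\varepsilon)$ be the suprema of the expected numbers of pivots of Random-Edge and Random-Jump. They are taken over all starting pairs in all $\varepsilon$-stopping games with $n$ player vertices of outdegree two. We can now prove our main result.

**Theorem 1.** *There are absolute constants $c,C,\varepsilon_0,n_0>0$ such that, for all $n\ge n_0$ and $0<\varepsilon\le\varepsilon_0$,*
$$\min(n,1/\varepsilon)^{cn}\le\mathrm{RE}(n,\varepsilon)\le\min(n,1/\varepsilon)^{Cn}$$
*and*
$$2^{\,cn\min(n,\ \varepsilon^{-1/8})}\le\mathrm{RJ}(n,\varepsilon)\le2^{\,Cn\min(n,\ \varepsilon^{-C/\varepsilon})}.$$
*Both lower bounds hold for the same game, and its LCP is nondegenerate.*

*Proof.* For the lower bounds, let $r=\lfloor\min(n/32,\varepsilon^{-1/8})\rfloor$ and $m=\lfloor n/(32r)\rfloor$. Then $rm\ge n/64$, and $r$ is sufficiently large by the choice of $n_0$ and $\varepsilon_0$.

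Take the $\varepsilon$-stopping version of $G(r,m)$. Pad it to $n$ player vertices with max vertices that choose between the two sinks and start with the edge to $\mathbf 1$. By Lemma 6, the $p$-process takes at least $\rho^{n/128}$ expected pivots. For Random-Edge, take $\rho=r/240$ and let $p\to0$. For Random-Jump, take $p=1/2$ and $\rho=1.01^{r/16}$.

For the upper bounds, we return to the original scale. Every successful phase reduces $\delta$ by a factor of at least $H$. Since $\delta$ is always zero or one of the $\Delta_i$, at most $n$ consecutive successful phases lead to an optimal pair.

Vertex $i$ is medium only in phases that start with $\Delta_i/(2H)\le\delta<4H^2\Delta_i$. As $8H^3\le H^6$, this happens in at most six of these phases. The numbers $\mu$ therefore sum to at most $6n$ along every successful sequence.

Applying Lemma 8 phase by phase, Random-Edge terminates within time $nt_0$ with probability at least $H^{-108n}$, from any pair. Pivots occur at rate at most $n$, so $\mathrm{RE}(n,\varepsilon)\le n^2H^{108n}$. In the same way, Lemma 9 gives $\mathrm{RJ}(n,\varepsilon)\le nJ\,2^{6Jn}$, where $J=H^{O(H)}$. Combining these estimates with Lemma 1 completes the proof. □

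For fixed $\varepsilon$, the parameter $r$ does not depend on $n$ once $n$ is large. The hard games then have bounded outdegrees, and at the optimum the two options of every player vertex differ by at least the constant $\eta/4$. Value iteration has error at most $(1-\varepsilon)^t$ after $t$ steps. It thus finds the optimal strategies with $O(n)$ arithmetic operations, while both pivot rules need $2^{\Omega(n)}$ expected pivots.
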